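\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\GM}{\Gamma_{\mathcal M}}
\newcommand{\GW}{\Gamma_{\mathcal W}}
\DeclareMathOperator{\tr}{tr}

\title{Unique Stable Matchings on the Hypercube:\\ The Optimal Number of Questions over All Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $n$ men and $n$ women answer $k$ binary questions independently and uniformly at random. Each ranks the other side by a metric on the answers and breaks ties by an independent random list. Abadi and Prabhakar asked how many questions make the stable matching unique with high probability, and showed that $(2+\epsilon)\log_2 n$ suffice under a weighted Hamming distance. We determine how far any choice of metric can lower this number.

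Over all metrics, the largest possible probability of uniqueness is $\exp(-n^4/(32\cdot 8^k))+o(1)$, so the answer is $\frac43\log_2 n$. The optimal metrics that we construct have many ties and are asymmetric, and both features are necessary. Under \emph{every} metric in which no two points are equidistant from a third, the probability of uniqueness is $\exp(-n^3/(32\cdot 4^k))+o(1)$. Under translation-invariant metrics, with any pattern of ties, it can tend to one if and only if $k-\frac32\log_2 n\to\infty$. If the matching must also be independent of the tie-breaking lists, no metric improves on the constant $2$.
\end{abstract}

\section{Introduction}

Gale and Shapley \cite{GS} proved that every marriage market has a stable matching. It may have several, and then the men and the women disagree about which one is best. A market designer who can arrange for the stable matching to be unique does not have to take sides.

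The study of this multiplicity in large random markets goes back to Knuth \cite{Knuth}. With $n$ people on each side and independent uniform preference lists, Pittel \cite{Pittel89} showed that the expected number of stable matchings has order $n\log n$. Ashlagi, Kanoria and Leshno \cite{AKL} found that any imbalance between the sides leaves almost nobody with two stable partners, and Pittel \cite{Pittel17} analyzed the number of stable matchings in such markets. Markets with correlated lists are treated in \cite{GMM,HLM}. When both members of every pair attach the same value to it and there are no ties, a greedy procedure gives the only stable matching; see \cite{Eeckhout,ALMO,ADS,ERS}.

Abadi and Prabhakar \cite{AP} proposed a model of a dating site in which preferences come from proximity. Each participant has a random \emph{profile} in $Q_k=\{0,1\}^k$, the list of his or her answers to $k$ questions. People prefer closer profiles, and ties are broken at random. The authors proved that the stable matching is unique with high probability for polynomially large $k$ under the Hamming distance. Under the Weighted Hamming distance, which gives question $i$ the weight $2^{-i}$, they needed only $k>(2+\epsilon)\log n$.\footnote{Logarithms are to base $2$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.} We know of no better published bound for any metric. Since the designer chooses the metric, it is natural to ask what the best choice achieves.

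\smallskip
\noindent\textbf{Our results.} We answer this question for independent uniform profiles and independent uniform tie-breaking lists, the assumptions of \cite{AP}. Unless we say otherwise, uniqueness refers to the market obtained after the ties have been broken.

\smallskip
\noindent\textbf{Arbitrary metrics.} No metric gives uniqueness with probability above $\exp(-n^4/(32\cdot8^k))+o(1)$, and an explicit metric attains this value. The optimal number of questions is therefore $\frac43\log n$. The optimum is compatible with matching similar people: with $(\frac43+\epsilon)\log n$ questions, $0<\epsilon<\frac16$, one can also make almost all couples agree on their first $\frac23\log n$ answers. The theorem of \cite{AP} gives the stronger conclusion that tie-breaking is never needed. For that conclusion, a birthday argument shows that its constant $2$ is optimal.

\smallskip
\noindent\textbf{Tie-free and homogeneous metrics.} The Weighted Hamming distance is \emph{tie-free}: the distances from any one profile to the others are distinct. It is also \emph{homogeneous}: the size of a ball does not depend on its center. We show that either property alone raises the optimal constant from $\frac43$ to $\frac32$. For tie-free metrics the geometry is irrelevant, and the probability of uniqueness is always $\exp(-n^3/(32\cdot4^k))+o(1)$. Homogeneous metrics, which include all translation-invariant ones, are harder to handle because their ties can form large graphs of unknown structure. We treat them by a switching argument that needs no description of the stable matching.

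\smallskip
Section \ref{sec:background} fixes the model and recalls the results that we use. Section \ref{sec:all} concerns arbitrary metrics, and Section \ref{sec:special} concerns tie-free and homogeneous ones. Section \ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

\section{Background and Previous Work}\label{sec:background}

A \emph{market} is a finite bipartite graph of men and women in which everybody ranks his or her neighbors strictly, and prefers each of them to being single. An edge \emph{blocks} a matching $\mu$ if each of its ends prefers the other end to its situation in $\mu$. A matching with no blocking edge is \emph{stable}. We call its edges \emph{couples}.

\begin{theorem}[\cite{GS,MW,Roth}]\label{thm:classical}
Every market has a man-optimal stable matching, found by men-proposing deferred acceptance, and a woman-optimal one. The stable matching is unique if and only if these two coincide. All stable matchings leave the same people single.
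\end{theorem}

Fix a stable matching $\mu$. A neighbor $y$ of $x$ is a \emph{suitor} of $x$ if $y$ is single or prefers $x$ to $\mu(y)$. If $x$ is matched and has a suitor, let $s(x)$ be the one that $x$ likes best. By stability, $x$ prefers $\mu(x)$ to $s(x)$. The directed graph $\GM$ has the couples as its vertices, with an arc from the couple of each man $m$ to the couple of $s(m)$ whenever $s(m)$ exists and is matched. Define $\GW$ in the same way from the women. The cycles of these graphs are the exposed rotations of Irving and Leather.

\begin{theorem}[\cite{IL}]\label{thm:rotation}
A stable matching is woman-optimal if and only if $\GM$ is acyclic, and man-optimal if and only if $\GW$ is acyclic.
\end{theorem}

Since we allow single people, we recall the proof in Appendix \ref{app:tools}.

\smallskip
\noindent\textbf{The model.} In the Random Profile Matching Problem of \cite{AP}, there are $n$ men and $n$ women with independent uniform profiles in $Q_k$, where $k\ge1$. Given a metric $d$ on $Q_k$, we write $d(x,y)$ for the distance between the profiles of $x$ and $y$. Each participant $x$ gives each member $y$ of the other side an independent \emph{mark} $t_x(y)$, uniform on $[0,1]$. Participant $x$ prefers a smaller distance and, at equal distances, a smaller mark. We put
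\[
u(n,d)=\Prob(\text{the stable matching is unique}),\qquad K=2^k,\qquad \lambda=n/K .
\]
Both $k$ and $d$ may depend on $n$. The Weighted Hamming distance is $d_w(a,b)=\sum_{i=1}^k2^{-i}\ones(a_i\ne b_i)$.

\begin{theorem}[\cite{AP}]\label{thm:AP}
Fix $\epsilon>0$ and let $k>(2+\epsilon)\log n$. Under $d_w$, with high probability, there is exactly one stable matching and it does not depend on the marks.
\end{theorem}

Two men and two women whose four distances are equal form a $2\times2$ market with random preferences. With probability $1/8$ both of its perfect matchings are stable, and we then call the quadruple \emph{cyclic}. Cyclic quadruples on a single profile were used in \cite{AP} to produce many stable matchings when $k=\lfloor\log n\rfloor$.

\section{Stable Matching Under Arbitrary Metrics}\label{sec:all}

\subsection{Level markets}

We go through the values $r$ of the metric in increasing order, and call them \emph{levels}. At level $0$ everybody is \emph{waiting}. The \emph{level market} $G_r$ consists of the people waiting at level $r$. A man and a woman are adjacent in it when their distance is exactly $r$, and preferences are given by the marks. The people left single by the stable matchings of $G_r$ are those waiting at the next level. The following lemma reformulates the observation in \cite[Lemma 3.1]{AP} that a participant's matching distance is the same in all stable matchings. It also holds when the two sides have different sizes.

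\begin{lemma}\label{lem:levels}
\begin{enumerate}[label=(\roman*)]
\item The stable matchings of the whole market are exactly the unions of one stable matching from each $G_r$.
\item Deleting a participant who is waiting at level $r$ does not change which other participants are waiting at that level.
\item Given the profiles and the graph $G_r$, the marks on its edges are independent and uniform.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:all}.
\end{proof}

The market $G_0$ joins people with equal profiles, so it is the same for every metric. After level $0$, the people waiting at any one profile all have the same gender.

\subsection{Priority metrics}

We want a metric under which no positive level has two stable matchings. The danger is that two men with a common profile meet two women with a common profile. We avoid it by letting the profiles take turns to choose from a large pool, as in a serial dictatorship. The level markets are then very unbalanced, which favors uniqueness \cite{AKL,Pittel17}.

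Identify a profile $a$ with the integer $\sum_i a_i2^{i-1}\in\{0,\dots,K-1\}$. Two profiles agree on their first $h$ answers exactly when they are congruent modulo $2^h$. Let $h,T\ge0$ be integers with $h+2T\le k$, and put $K_t=K(1-(3/4)^t)$ for $0\le t\le T$. For $a\ne b$, define
\[
d_{h,T}(a,b)=
\begin{cases}
2K+\min(a,b) & \text{if } a\equiv b \pmod{2^h} \text{ and } \min(a,b)<K_T,\\
3K+\min(a,b) & \text{otherwise.}
\end{cases}
\]
All nonzero values lie in $[2K,4K]$, so this is a metric. The simplest case is $d_{0,0}(a,b)=3K+\min(a,b)$.

\subsection{Our results}

The two theorems below are proved in Appendix \ref{app:all}.

\begin{theorem}\label{thm:lower}
As $n\to\infty$, uniformly over all $k\ge1$ and all metrics $d$ on $Q_k$,
\[
u(n,d)\le\exp\Bigl(-\frac{n^4}{32\cdot8^k}\Bigr)+o(1).
\]
\end{theorem}

\begin{theorem}\label{thm:priority}
\begin{enumerate}[label=(\roman*)]
\item Uniformly over $k\ge 1$, we have $u(n,d_{0,0})=\exp(-n^4/(32\cdot8^k))+o(1)$.
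\item Suppose that $k-\log n\to\infty$, $k\le\frac32\log n$ and $k/2-h\to\infty$. Put
\[
T=\bigl\lfloor\min\{(k/2-h)/4,\ \log\log n\}\bigr\rfloor .
\]
Then the formula in (i) also holds for $d_{h,T}$. Moreover, with high probability, all but $o(n)$ couples of every stable matching agree on their first $h$ answers.
\end{enumerate}
\end{theorem}

For example, take $k=\lceil(\frac43+\epsilon)\log n\rceil$ with $0<\epsilon<\frac16$, and $h=\lceil\frac23\log n\rceil$. With high probability the stable matching under $d_{h,T}$ is unique, and almost all of its couples are within Weighted Hamming distance $n^{-2/3}$.

\smallskip
\noindent\textbf{Remark.} The matching in Theorem \ref{thm:priority} depends on the marks, and this cannot be avoided. Suppose that two people of the same gender share a profile. Exchanging them turns a stable matching into a different matching, which is stable for other marks. So under any metric, the probability that one matching is the only stable matching for all choices of marks is at most
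\[
\prod_{i=0}^{n-1}(1-i/K)^2=\exp(-n^2/2^k)+o(1).
\]
The constant $2$ in Theorem \ref{thm:AP} is therefore optimal for the full conclusion of that theorem.

\section{Stable Matching Under Tie-Free and Homogeneous Metrics}\label{sec:special}

\subsection{Tie-free metrics}

A metric is \emph{tie-free} if $d(a,b)\ne d(a,b')$ whenever $b\ne b'$. Examples are $d_w$ and any metric in general position.

\begin{theorem}\label{thm:tiefree}
As $n\to\infty$, uniformly over all $k\ge1$ and all tie-free metrics $d$ on $Q_k$,
\[
u(n,d)=\exp\Bigl(-\frac{n^3}{32\cdot4^k}\Bigr)+o(1).
\]
If $n^3/4^k\to\theta<\infty$, then the logarithm of the number of stable matchings converges in distribution to a Poisson variable with mean $\theta/32$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:special}.
\end{proof}

The metric drops out for a simple reason. A doubled man meets a doubled woman exactly when single copies of them would be matched to each other. By symmetry, a given man is matched to a given woman with probability $1/n$ in every geometry.

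\subsection{Homogeneous metrics}

A metric is \emph{homogeneous} if, for each $r$, the number of profiles within distance $r$ of $a$ does not depend on $a$. This holds whenever the distance between two people depends only on the set of questions on which they disagree.

\begin{theorem}\label{thm:homog}
\begin{enumerate}[label=(\roman*)]
\item For every $\theta_0>0$ there is $c>0$ such that, for all large $n$, every $k$ with $n^3/4^k\ge\theta_0$ and every homogeneous metric $d$ on $Q_k$, we have $u(n,d)\le1-c$.
\item Let $d(a,b)=\sum_i\omega_i\ones(a_i\ne b_i)$, with arbitrary positive weights that may depend on $n$. If $n^3/4^k\to\infty$, then $u(n,d)\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:special}.
\end{proof}

If the balls grow gradually, the proof finds an isolated cyclic quadruple. A homogeneous metric can escape this only by a jump in the size of its balls, and then a positive fraction of the population is matched at a single level. The next theorem shows that this also prevents uniqueness with high probability. For a fixed $r>0$, call a participant \emph{clear} if nobody of the other gender is at distance less than $r$. Call a couple clear if both of its members are.

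\begin{theorem}\label{thm:heavy}
For every $q\in(0,1]$ there is $c>0$ such that the following holds for all large $n$, all $k$, every metric $d$ on $Q_k$ and every level $r>0$. If the woman-optimal stable matching of $G_r$ has at least $qn$ clear couples in expectation, then $u(n,d)\le1-c$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:heavy}.
\end{proof}

Since $d_w$ is both tie-free and homogeneous, Theorems \ref{thm:lower}, \ref{thm:priority}, \ref{thm:tiefree} and \ref{thm:homog} give the following summary.

\begin{corollary}
Let $k=k(n)\ge1$. One can choose metrics on $Q_k$ with $u(n,d)\to1$ if and only if $k-\frac43\log n\to\infty$. One can choose them to be tie-free, or to be homogeneous, if and only if $k-\frac32\log n\to\infty$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

With uniform profiles and random tie-breaking, a unique stable matching takes $\frac43\log n$ questions under the best metric and $\frac32\log n$ under the best tie-free or homogeneous metric. The Weighted Hamming distance attains the threshold in both of these classes, but it is not optimal among all metrics.

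We leave two questions open. Theorem \ref{thm:homog}(i) only bounds the probability of uniqueness away from one, and we do not know whether it tends to zero for all homogeneous metrics when $n^3/4^k\to\infty$. We also do not know whether, below $\frac32\log n$ questions, uniqueness is compatible with agreement on more than the first half of the answers.

\appendix
\section{Appendix}

We write $(n)_j=n(n-1)\cdots(n-j+1)$. To prove an estimate uniformly in $k$ and $d$, it suffices to consider sequences along which $\lambda$, $n^3/K^2$ and $n^4/K^3$ converge in $[0,\infty]$. We do so without further comment.

\subsection{Rotations and deferred decisions}\label{app:tools}

\noindent\textbf{Proof of Theorem \ref{thm:rotation}:}
By symmetry it suffices to treat $\GM$. Suppose it has a cycle, and rematch each man $m$ on the cycle to $s(m)$. Some women gain and none loses. Hence, if $(m,w)$ blocks the new matching, then $w$ was a suitor of $m$ under $\mu$. This is impossible: single men had no suitors, and every matched man likes his present partner at least as much as all his former suitors. So the new matching is stable, and $\mu$ is not woman-optimal.

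Conversely, suppose that the woman-optimal matching $\mu'$ differs from $\mu$, and let $\mu(m)\ne\mu'(m)$. Then $\mu'(m)$ is a suitor of $m$, so $s(m)$ exists and $m$ likes her at least as much as $\mu'(m)$. If her situation were the same in $\mu$ and $\mu'$, then $(m,s(m))$ would block $\mu'$. So every couple of $\mu\setminus\mu'$ has an arc to another such couple, and there is a cycle. \qed

\medskip
We shall use the principle of deferred decisions \cite{Knuth} in the following form. Consider a market whose preferences are given by independent uniform marks. Run men-proposing deferred acceptance, one proposal at a time, and let $\mu$ be the result. Let $\cF$ record the proposals and the two marks on each of them. Put $y(w)=t_w(\mu(w))$ for a matched woman and $y(w)=1$ for a single one.

The suitors of a matched woman $w$ are the men she rejected, so $s(w)$ is determined by $\cF$. The women to whom a matched man $m$ has proposed are not his suitors. Given $\cF$, each of his other neighbors $w$ is a suitor independently with probability $y(w)$, and he ranks these neighbors in an independent uniform order. Different men involve different marks, so the variables $s(m)$ are independent given $\cF$. By Theorem \ref{thm:rotation}, the stable matching is unique if and only if $\GM$ is acyclic.

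\begin{lemma}\label{lem:complete}
Consider a complete bipartite market with $j\ge1$ people on one side, $\ell\ge1$ on the other, and independent uniform marks.
\begin{enumerate}[label=(\roman*)]
\item It has more than one stable matching with probability at most $18j(j-1)/\ell^2$.
\item If $j\to\infty$ and $j\le\ell\le j+j^{2/3}$, it has more than one stable matching with high probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the $j$ people be the men.

\textbf{Part (i).} The claim is trivial unless $2\le j\le\ell/3$. In that case $\ell-j$ women receive no proposal, and they are suitors of every man. Given $\cF$, any particular arc of $\GM$ therefore has probability at most $1/(\ell-j)$. Since $j/(\ell-j)\le1/2$, the expected number of cycles is at most
\[
\sum_{i\ge2}\frac{(j)_i}{i(\ell-j)^i}\le\frac{j(j-1)}{(\ell-j)^2}\le\frac{9j(j-1)}{4\ell^2}.
\]

\textbf{Part (ii).} Let $P$ be the matrix of the arc probabilities of $\GM$ given $\cF$. The cycles of $\GM$ are vertex-disjoint, so inclusion--exclusion over collections of cycles gives the matrix-tree identity
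\[
\Prob(\GM\text{ is acyclic}\mid\cF)=\det(I-P)=\exp\Bigl(-\sum_{i\ge1}\frac{\tr P^i}{i}\Bigr).
\]
For the second equality, expand $\ln\det(I-zP)$ and let $z\uparrow1$.

Let $L$ be the number of proposals and let $Y$ be the sum of $y(w)$ over the matched women. While $i$ women have had no proposal, the next proposal reaches one of them with probability at least $i/\ell$. Hence $\E L=O(j\log j)$, as in \cite{Wilson}. Each proposal reveals a fresh mark of the woman who receives it, so the expected number of these marks below $j^{-0.1}$ is $j^{-0.1}\E L=o(j)$. With high probability, then, $L\le j^{1.1}$ and $Y\ge j^{0.9}/2$.

If $m$ has not proposed to the matched woman $w$, Jensen's inequality shows that the arc from his couple to hers has probability at least $y(w)/(1+Y+\ell-j)$. We sum over closed walks and discard those with a step along a proposal. For each fixed $i\ge2$ this gives
\[
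\tr P^i\ge\frac{Y^i-iLY^{i-2}}{(1+Y+\ell-j)^i}=1-o(1).
\]
All traces are nonnegative and $\sum 1/i$ diverges, so $\det(I-P)\to0$ in probability.
\end{proof}

\subsection{Proofs omitted from Section \ref{sec:all}}\label{app:all}

\noindent\textbf{Proof of Lemma \ref{lem:levels}:}
Let $\mu$ be stable. Suppose that the people waiting at level $r$ are those whom $\mu$ does not match at a smaller distance. The couples of $\mu$ at distance $r$ then form a stable matching of $G_r$, since an edge blocking them would block $\mu$. So the supposition holds at the next level too. Conversely, take a union of stable matchings of the level markets. If a pair at distance $r$ blocked it, both members would be waiting at level $r$ and would block in $G_r$. This proves (i).

A stable matching remains stable when a single person is deleted. Applying this at each level below $r$ gives (ii). Finally, $G_r$ is determined by the profiles and the marks on pairs at distance less than $r$, which gives (iii). \qed

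\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}:}
By Lemma \ref{lem:levels}, it suffices to bound the probability that $G_0$ has a unique stable matching. If $\lambda\to\infty$, then with high probability the numbers of men and of women at a given profile are both within $\lambda^{0.6}$ of $\lambda$. Lemma \ref{lem:complete}(ii) gives $u(n,d)\to0$.

Now let $\lambda$ be bounded. Let $Z_0$ count the profiles that hold exactly two men and two women, forming a cyclic quadruple. For each fixed $j$,
\[
\E(Z_0)_j=(K)_j\Bigl[\frac{(n)_{2j}}{2^jK^{2j}}\Bigl(1-\frac jK\Bigr)^{n-2j}\Bigr]^2 8^{-j}
=(1+o(1))\Bigl(\frac{n^4e^{-2\lambda}}{32K^3}\Bigr)^j .
\]
If $n^4/K^3\to\infty$, then $Z_0>0$ with high probability by Chebyshev's inequality. If $n^4/K^3\to\gamma<\infty$, then $\lambda\to0$, and $Z_0$ converges in distribution to a Poisson variable with mean $\gamma/32$. In both cases the theorem follows from $u(n,d)\le\Prob(Z_0=0)$. \qed

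\medskip
\noindent\textbf{Proof of Theorem \ref{thm:priority}:}
We show that if $\lambda\to0$, then with high probability every positive level has a unique stable matching. This implies the formula in both parts. Indeed, by Theorem \ref{thm:lower} we may assume that $n^4/K^3$ is bounded. Then $\lambda\to0$, and some profile holds five or more people with probability $O(K\lambda^5)=o(1)$. So with high probability there are exactly $2^{Z_0}$ stable matchings.

Call the residue classes modulo $2^h$ \emph{cells}. The levels $2K+a$ form the \emph{first phase}, which is absent in part (i). The levels $3K+a$ form the \emph{second phase}. Apart from isolated people, $G_{2K+a}$ is the complete bipartite graph between those waiting at profile $a$ and those of the other gender waiting at larger profiles of the same cell.

\smallskip
\noindent\emph{The second phase.} We claim that everybody waiting at level $3K+a$ has profile at least $a$. Suppose this holds for $a$. The $j_a$ people waiting at profile $a$ are then adjacent to all $\ell_a$ waiting people of the other gender. (If $a<K_T$ and $j_a>0$, none of the latter is in the cell of $a$, by stability at level $2K+a$.) Equally many men and women are waiting, so all $j_a$ people are matched, and the claim follows by induction. By Lemmas \ref{lem:levels}(iii) and \ref{lem:complete}(i), some level of this phase has several stable matchings with probability at most
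\begin{equation}\label{eq:phase2}
18\,\E\sum_{a:\,j_a\ge2}\frac{j_a(j_a-1)}{\ell_a^2}.
\end{equation}

The sum runs over ordered pairs $(x,x')$ who share a profile $a$ and are both waiting at level $3K+a$, with weight $\ell_a^{-2}$. Fix a man $x'$ and consider the market without him. For a man $x$ with profile $a$, put $g(x)=\ell^{-2}$ if, in this smaller market, $x$ and exactly $\ell$ women are waiting at level $3K+a$. Put $g(x)=0$ if $x$ is not waiting at that level.

The description of the second phase remains valid in the smaller market for as long as some man is waiting. A level at which $j$ men choose among $\ell$ women contributes $j/\ell^2$ to $\sum_x g(x)$, and leaves $\ell-j$ women. Hence $\sum_xg(x)\le\sum_{i\ge1}i^{-2}=\pi^2/6$.

By Lemma \ref{lem:levels}(ii), the weight of $(x,x')$ is at most $g(x)$ times the indicator that $x'$ has the profile of $x$. The profile of $x'$ is independent of the smaller market, so the pairs ending in $x'$ have expected total weight at most $\pi^2/(6K)$. The same holds when $x'$ is a woman. Summing over the $2n$ choices of $x'$ bounds \eqref{eq:phase2} by $60\lambda=o(1)$. This proves part (i).

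\smallskip
\noindent\emph{The first phase.} Assume the hypotheses of part (ii). Put $N=n/2^h\ge n^{1/4}$ and $\ell_0=4^{-T}N/2\ge N/(2\log^2n)$. We show that, with high probability, at least $\ell_0$ people of each gender are waiting in every cell throughout this phase.

By Chernoff's bound, with high probability each cell holds $N\pm N^{2/3}$ people of each gender, and no profile holds more than $\log n$ people. Given the profiles of the women, the men of such a cell share a profile with a woman independently, each with probability at most $2\lambda=o(1)$. So with high probability every cell has at least $N/2$ people of each gender waiting after level $0$. The difference between the two genders in a cell is at most $2N^{2/3}$, and it does not change during the first phase.

Let \emph{round} $t$ consist of the levels $2K+a$ with $K_{t-1}\le a<K_t$. Fix a cell. Suppose that at the start of round $t$ all its waiting people have profiles at least $K_{t-1}$, and that its smaller side has $R\ge\ell_0$ waiting people. The earlier levels treat the cell's profiles in $[K_{t-1},K)$ symmetrically, so the numbers of people waiting at these profiles are exchangeable. Exactly a quarter of these profiles lie below $K_t$. Chernoff's bound holds for sampling without replacement \cite[Theorem 4]{Hoeffding}. Hence this quarter holds at most a third of the cell's waiting people, except with probability $\exp(-\Omega(\ell_0/\log n))$.

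Every couple formed in the round uses one of those people. So at most $(2R+2N^{2/3})/3\le3R/4$ couples are formed, and at least $R/4$ people of each gender remain. Since the pool is never exhausted, everybody with a profile below $K_t$ is matched by the end of the round. Induction on $t$, with a union bound over the $2^hT$ choices of a cell and a round, proves the claim about $\ell_0$.

The expected number of ordered pairs with the same gender and the same profile is at most $2n^2/K$. By Lemma \ref{lem:complete}(i), some level of the first phase has several stable matchings with probability at most
\[
o(1)+\frac{36n^2}{K\ell_0^2}=o(1)+144\cdot2^{4T+2h-k}\le o(1)+144\cdot 2^{-(k/2-h)}=o(1).
\]
Finally, with high probability everybody with a profile below $K_T$ is matched inside his or her cell. The expected number of other people is $2n(3/4)^T=o(n)$. \qed

\subsection{Proofs omitted from Section \ref{sec:special}}\label{app:special}

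\noindent\textbf{Proof of Theorem \ref{thm:tiefree}:}
Put $\theta=n^3/K^2$. If $\lambda$ is bounded away from zero, then both $\theta$ and $n^4/K^3$ tend to infinity, and Theorem \ref{thm:lower} applies. So assume that $\lambda\to0$.

Apart from isolated people, each positive level market is a disjoint union of complete bipartite \emph{blocks}. Each block joins the men waiting at one profile to the women waiting at another. Call a block \emph{pure} if it has two men and two women, and nobody else in the whole market has either of its profiles. Different pure blocks are disjoint. Let $Z$ count the cyclic pure blocks.

Fix $j$ disjoint quadruples $\{m_i,m_i',w_i,w_i'\}$, and let $S$ be the market without the $2j$ primed people. We claim that all these quadruples are pure blocks if and only if
\begin{enumerate}[label=(\alph*)]
\item for every $i$, the man-optimal matching of $S$ pairs $m_i$ with $w_i$, and neither of them shares a profile with anyone else in $S$; and
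\item for every $i$, $m_i'$ has the profile of $m_i$ and $w_i'$ has the profile of $w_i$.
\end{enumerate}
To see this, note that a block always matches somebody on each of its sides. If (a) holds, then in $S$ the profiles of $m_i$ and $w_i$ belong to no block before level $d(m_i,w_i)$, and both are emptied at that level. If the quadruples are pure blocks, the same is true in the whole market. Starting from either side of the equivalence, induction over the levels shows that the same unprimed people are waiting in both markets, and that each primed person waits exactly as long as his or her double. The claim follows.

A given participant of $S$ shares a profile with probability at most $2\lambda$. The same bound holds for the partner of $m_i$, because the men are exchangeable and the matching is perfect. The women are also exchangeable, so (a) has probability $(1-O(j\lambda))/(n-j)_j$. Given (a), condition (b) has probability $K^{-2j}$. The marks inside the quadruples do not affect (a) and (b), so each block is then cyclic independently with probability $1/8$. Therefore
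\[
\E(Z)_j=\frac{(n)_{2j}^2}{4^j}\cdot\frac{1-O(j\lambda)}{(n-j)_j}\cdot\frac1{K^{2j}8^j}=(1+o(1))\Bigl(\frac{\theta}{32}\Bigr)^j .
\]
If $\theta\to\infty$, then $Z>0$ with high probability and we are done. If $\theta$ has a finite limit, then $Z$ is asymptotically Poisson with mean $\theta/32$. It remains to show in this case that there are exactly $2^Z$ stable matchings with high probability.

At level $0$, some profile holds four or more people with probability $O(K\lambda^4)=O(\theta\lambda)=o(1)$. At a positive level, a block with only one person on some side has one stable matching. So consider a block that has at least two people on each side and is not pure. One of its profiles, say that of the men, is \emph{crowded}: it holds at least three participants. Let $w'$ be one of the block's women. By Lemma \ref{lem:levels}(ii), in the market without $w'$ some woman with the profile of $w'$ is matched to a man with a crowded profile.

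In that smaller market, the number of profiles that are matched to a crowded profile is at most the number of people with crowded profiles, whose mean is $O(n\lambda^2)=O(\theta)$. The profile of $w'$ is independent of the smaller market. A union bound over $w'$ shows that such a block exists with probability $O(n\theta/K)=o(1)$. \qed

\begin{lemma}\label{lem:isolated}
Let $n\ge2$ and let $d$ be homogeneous. Suppose that its open balls of radius $r$ contain $V\ge2$ profiles, and that $x=\lambda V\le1$. Then
\[
1-u(n,d)\ge256^{-x}\,\frac{\nu}{1+\nu},\qquad\text{where}\quad\nu=\binom n2^2\frac{V-1}{8K^3}.
\]
\end{lemma}

\begin{proof}
Consider cyclic quadruples in which the men share a profile $a$, the women share a profile $b$, and $0<d(a,b)<r$. Their expected number is $\nu$. Let $Z$ count those for which no other woman is at distance less than $r$ from $a$, and no other man is at distance less than $r$ from $b$. Such a quadruple is a component of its level market, so $Z>0$ rules out uniqueness.

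We have $\E Z\ge\nu(1-x/n)^{2n}\ge16^{-x}\nu$. Two different quadruples counted by $Z$ are disjoint. Dropping the conditions on the other participants therefore gives $\E(Z)_2\le\nu^2$. The lemma follows from $\Prob(Z>0)\ge(\E Z)^2/\E Z^2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:homog}:}
By Theorem \ref{thm:lower} we may assume that $K\ge n^{1.3}$, so that $\lambda\le n^{-0.3}$. Put $\theta=n^3/K^2$. When $x$ is bounded away from zero in Lemma \ref{lem:isolated}, we have $V\to\infty$ and $\nu=(1+o(1))\theta x/32$.

\textbf{Part (i).} Let $r>0$ be the smallest radius whose closed balls contain more than $1/\lambda$ profiles. Let $V$ and $V'$ be the sizes of the open and the closed balls of radius $r$, so that $\lambda V\le1<\lambda V'$. If $\lambda V\ge1/100$, Lemma \ref{lem:isolated} completes the proof.

Suppose that $\lambda V<1/100$. Let $J$ be the graph of all man--woman pairs at distance at most $r$. Keep each of its edges independently with probability $1/(3\lambda V')$. By homogeneity, a given pair is a kept edge with probability $1/(3n)$, even if the profile of one of its members is given. So a kept edge meets no other kept edge with probability at least $1/3$. It follows that the largest matching in $J$ has expected size at least $n/9$.

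The couples at distance at most $r$ in any stable matching form a maximal matching of $J$, so their expected number is at least $n/18$. The expected number of participants who are not clear is at most $2n\lambda V<n/50$. A clear couple in $J$ is at distance exactly $r$. Since $\frac1{18}-\frac1{50}>\frac1{30}$, Theorem \ref{thm:heavy} applies with $q=1/30$.

\textbf{Part (ii).} Fix $\epsilon\in(0,1)$. Choose $r$ as above, with $\epsilon/\lambda$ in place of $1/\lambda$, so that $\lambda V\le\epsilon<\lambda V'$. Consider the balls around the zero profile. Since $k\le\frac32\log n$, at most $2^{k/10}\le n^{0.15}$ profiles have fewer than $k/100$ ones. From any other profile of the closed ball, we can reach the open ball in at least $k/100$ ways by changing a one to a zero. Each profile of the open ball is reached at most $k$ times. Hence $V'\le n^{0.15}+100V$, and $\lambda V\ge\epsilon/200$ for large $n$. In Lemma \ref{lem:isolated} we now have $\nu\to\infty$, so $\limsup u(n,d)\le1-256^{-\epsilon}$. Let $\epsilon\to0$. \qed

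\subsection{Proof of Theorem \ref{thm:heavy}}\label{app:heavy}

In this section, stable matchings and suitors refer to the level $r$. Let $U$ be the event that $G_r$ has a unique stable matching, and put $p=1-\Prob(U)$. By Lemma \ref{lem:levels}, $u(n,d)\le1-p$.

Given a stable matching, call a participant \emph{sought} if he or she equals $s(x)$ for some matched $x$. Call a couple \emph{free} if it is clear and neither member is sought. Let $F$ be the number of free couples on the event $U$, and put $F=0$ otherwise. We first show that free couples can be switched into a cyclic quadruple. We then show that they are plentiful when $p$ is small.

\begin{lemma}\label{lem:switch}
For $n\ge2$,
\[
p\ge\frac1{32}\Bigl(\frac{\E[F(F-1)]}{n(n-1)}\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
Fix two men $m_1,m_2$ and two women $w_1,w_2$. Call these four people \emph{new} and the others \emph{old}. Let $G^0$ be the level-$r$ market of the old people alone. Let $U^0$ be the event that $G^0$ has a unique stable matching. On $U^0$, denote this matching by $\mu^0$ and its best suitors by $s^0$.

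Condition on the old people's profiles and the marks among them, and suppose that $U^0$ holds. The \emph{type} of a new person $x$ consists of the profile of $x$ and the marks, in both directions, between $x$ and the old people. The four types are independent, and the two of each gender have the same law. Say that a person $y$ of the other gender in $G^0$ is \emph{sensitive} to $x$ if $d(x,y)=r$ and one of the following holds:
\begin{itemize}
\item $y$ is single in $\mu^0$;
\item $y$ is matched and has no suitor in $G^0$;
\item $y$ is matched and prefers $x$ to $s^0(y)$.
\end{itemize}
In particular, every neighbor who would leave his or her partner for $x$ is sensitive to $x$. Put $\alpha(x)=0$ if some old person of the other gender is at distance less than $r$ from $x$. Otherwise let $\alpha(x)$ be the smallest mark $t_x(y)$ of a sensitive $y$, or $1$ if there is none. Then $\alpha(x)$ depends only on the type of $x$. Define
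\[
f(m,w)=\ones\bigl(d(m,w)=r\bigr)\,\alpha(m)\,\alpha(w),
\]
and let $H$ be the mean of $f(m_1,w_1)$ over the types. Put $H=0$ when $U^0$ fails.

\smallskip
\noindent\emph{Removing two free couples.} Let $A$ be the event that $U$ holds and that $(m_1,w_1)$ and $(m_2,w_2)$ are free couples. By symmetry,
\begin{equation}\label{eq:count}
\E[F(F-1)]=(n)_2^2\,\Prob(A).
\end{equation}
On $A$ the new people are clear, so $G^0$ is obtained from $G_r$ by deleting them. The remaining couples are stable in $G^0$. No new person is sought, so the best suitors of the matched old people do not change. Both directed graphs therefore stay acyclic, and $U^0$ holds by Theorem \ref{thm:rotation}.

Moreover, on $A$ each new person $x$ gives his or her partner a mark below $\alpha(x)$. Otherwise $x$ would be a suitor of a sensitive $y$. If $y$ were single, then $(x,y)$ would block. If $y$ were matched, then the best suitor of $y$ would be a new person. These conditions on the marks are independent for the two couples, so
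\begin{equation}\label{eq:source}
\Prob(A)\le\E H^2 .
\end{equation}

\noindent\emph{Inserting a cyclic quadruple.} Let $B$ be the event that $U^0$ holds, that all four distances $d(m_i,w_j)$ equal $r$, and that
\begin{align*}
t_{m_1}(w_1)&<t_{m_1}(w_2)<\alpha(m_1), & t_{w_1}(m_2)&<t_{w_1}(m_1)<\alpha(w_1),\\
t_{m_2}(w_2)&<t_{m_2}(w_1)<\alpha(m_2), & t_{w_2}(m_1)&<t_{w_2}(m_2)<\alpha(w_2).
\end{align*}
Given the types, the condition on the marks of $x$ has probability $\alpha(x)^2/2$. Hence
\begin{equation}\label{eq:target}
\Prob(B)=\frac1{16}\,\E\Bigl[\ones_{U^0}\prod_{i,j\in\{1,2\}}f(m_i,w_j)\Bigr]\ge\frac1{16}\,\E H^4 .
\end{equation}
The inequality is the four-cycle case of Sidorenko's inequality \cite{Sidorenko}. Taking means over types only, two applications of Cauchy--Schwarz give
\[
\E_{w_1,w_2}\bigl(\E_mf(m,w_1)f(m,w_2)\bigr)^2\ge\bigl(\E_m(\E_wf(m,w))^2\bigr)^2\ge H^4 .
\]

On $B$ the new people are clear, so $G_r$ is $G^0$ with these four people added. Consider the matching $\mu=\mu^0\cup\{(m_1,w_1),(m_2,w_2)\}$. Each new person prefers his or her partner to everybody who is sensitive to him or her. Each new man also prefers his partner to the other new woman. So $\mu$ is stable, and the best suitors of the matched old people do not change.

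No arc of $\GW$ enters a new couple. Thus $\GW$ is acyclic and $\mu$ is the man-optimal matching of $G_r$. On the other hand, $s(m_1)=w_2$ and $s(m_2)=w_1$, because all old suitors of $m_i$ are sensitive to him. So $U$ fails, and the two new couples form the \emph{only} cycle of $\GM$.

This last property identifies the two couples from the market. The copies of $B$ for the $(n)_2^2/2$ unordered choices of two disjoint man--woman pairs are therefore disjoint events. By \eqref{eq:target} and \eqref{eq:source},
\[
p\ge\frac{(n)_2^2}{2}\,\Prob(B)\ge\frac{(n)_2^2}{32}\,(\E H^2)^2\ge\frac{(n)_2^2}{32}\,\Prob(A)^2 .
\]
Substituting \eqref{eq:count} proves the lemma.
\end{proof}

Now run men-proposing deferred acceptance on $G_r$. Let $\cF$ be as in Appendix \ref{app:tools}, enlarged to include the profiles and the graph $G_r$. For $q\in(0,1]$, put $\varphi(q)=(q/4)(q/2)^{8/q}$.

\begin{lemma}\label{lem:unsought}
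Let $S$ be a set of couples of the man-optimal matching that is determined by $\cF$, with $\E|S|\ge qn$. Then the expected number of couples in $S$ whose woman is not sought is at least $\varphi(q)n$. The same holds with the genders exchanged.
\end{lemma}

\begin{proof}
For a matched man $m$, put $p_{mw}=\Prob(s(m)=w\mid\cF)$. Then $p_{mw}\le y(w)$ and $\sum_wp_{mw}\le1$. In particular, at most $qn/4$ women have $\sum_mp_{mw}>4/q$.

A matched woman likes her partner at least as much as her first proposer, whose mark is uniform. So the expected number of matched women with $y(w)>1-q/2$ is at most $qn/2$.

After discarding both kinds of women, at least $qn/4$ couples of $S$ remain in expectation. By concavity of the logarithm, $1-z\ge(q/2)^{2z}$ for $0\le z\le1-q/2$. The variables $s(m)$ are independent given $\cF$. So the woman $w$ of each remaining couple is not sought with conditional probability
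\[
\prod_m(1-p_{mw})\ge(q/2)^{2\sum_mp_{mw}}\ge(q/2)^{8/q}. \qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:heavy}:}
Put $q_1=\varphi(q)/2$ and $q_2=\varphi(q_1)/2\le q_1$. We may assume that $p\le q_2$.

Apply Lemma \ref{lem:unsought}, with the genders exchanged, to the clear couples of the woman-optimal matching. In expectation, at least $2q_1n$ of them have a man who is not sought. The two optimal matchings coincide on $U$. So the man-optimal matching has at least $(2q_1-p)n\ge q_1n$ such couples in expectation.

This set of couples is determined by $\cF$, since $\cF$ determines the best suitors of the women. A second application of Lemma \ref{lem:unsought} shows that the man-optimal matching has at least $2q_2n$ free couples in expectation. Hence $\E F\ge(2q_2-p)n\ge q_2n$. For large $n$ this gives $\E[F(F-1)]\ge q_2^2n^2/2$, and Lemma \ref{lem:switch} yields $p\ge q_2^4/128$. \qed

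\end{document}
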